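# Approximate Range Searching in Higher Dimension: Tradeoffs in the Arithmetic Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ weighted points in a unit ball of any dimension, an approximate halfspace query asks for the total weight in a halfspace, where points within distance $\varepsilon$ of the boundary may be counted or not. We work in the arithmetic model: an answer is a sum of precomputed weights of disjoint subsets, and only the terms of that sum are charged. For small fixed $\varepsilon$, we prove that storage $m\ge n$ forces query time $n^{1-o(1)}/m^{O(\varepsilon^2)}$. Hence the $n^{O(\varepsilon^{-2})}$ storage of Chazelle, Liu and Magen is optimal in this model, up to the constant in the exponent, even for query time $n^{o(1)}$.

For queries that ask for both sides of a hyperplane, with each point counted on exactly one side, we find the sharp constant in the tradeoff. If $m=n^s$ for a fixed $s>1$, the optimal query time is $n/m^{(e+o(1))\varepsilon^2}$ as $n\to\infty$ and then $\varepsilon\to0$. For constant query time, the optimal storage exponent for these queries lies between $1/(e\varepsilon^2)-O(1)$ and $1/(2\varepsilon^2)$.

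## 1 Introduction

Let $P$ be a set of $n$ weighted points in the unit ball of $\mathbb R^d$. The *fuzzy boundary* of a halfspace consists of the points within distance $\varepsilon$ of its bounding hyperplane. An approximate halfspace query asks for the weight of any subset of $P$ that agrees with the halfspace outside the fuzzy boundary.

Chazelle, Liu and Magen [8] showed that this relaxation removes the exponential dependence on $d$. Their first solution answers a query by one lookup in tables of size $n^{O(\varepsilon^{-2})}$. Their second uses roughly quadratic storage and time about $n^{1/(1+\varepsilon)}$, but allows a further multiplicative error in the count. We ask how small the tables can be, and what query time is possible with less storage and no further error.

We use the arithmetic model [4, 6, 7] over the semigroup $(\mathbb N,+)$. A *scheme* with storage $m$ is a family of at most $m$ subsets of $P$, called *generators*, whose weights are precomputed. It answers a halfspace query in time $T$ if some admissible subset is a disjoint union of at most $T$ generators.

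We also consider *split queries*, which ask for consistent answers on the two sides of a hyperplane. Here all of $P$ must be partitioned into at most $T$ generators, each assigned to one side. Every point outside the fuzzy boundary must be assigned to its own side. A lookup table like that of [8] answers split queries with $T=2$, if each set is stored with its complement.

Let $T_\varepsilon(n,m)$ and $T^*_\varepsilon(n,m)$ be the optimal worst-case times for halfspace and split queries, maximized over all $d$ and $P$. Clearly $T_\varepsilon\le T^*_\varepsilon$.

**Theorem 1** *There is an absolute constant $C$ such that, for each fixed $0<\varepsilon\le1/50$ and all $m\ge n$,*
$$T^*_\varepsilon(n,m)\ge\frac{n^{1-o(1)}}{m^{(e+C\varepsilon^2)\varepsilon^2}},\qquad T_\varepsilon(n,m)\ge\frac{n^{1-o(1)}}{m^{(4e+C\varepsilon^2)\varepsilon^2}}.$$
*The bounds hold in dimension $\lceil2\ln m\rceil$, even for randomized schemes that answer each query correctly with probability $3/4$.*

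Thus query time $n^{o(1)}$ requires storage $n^{\Omega(\varepsilon^{-2})}$. With quadratic storage the query time is $n^{1-O(\varepsilon^2)}$, so no scheme matches the $n^{1/(1+\varepsilon)}$ time that [8] obtains with multiplicative error. The constant $e$ is best possible.

**Theorem 2** *For every $s>1$ and $\gamma>0$ there is $\varepsilon_0>0$ such that, for each fixed $0<\varepsilon<\varepsilon_0$, all large $n$, and $m=n^s$,*
$$T^*_\varepsilon(n,m)\le n/m^{(e-\gamma)\varepsilon^2}.$$

The classical tradeoff for exact range searching is about $n/m^{1/d}$. In this sense, approximate split queries behave like exact queries in dimension $1/(e\varepsilon^2)$. At the other end of the tradeoff we come within a factor of about $e/2$ in the exponent.

**Theorem 3** *For each fixed $\varepsilon\in(0,1)$, storage $n^{1/(2\varepsilon^2)+o(1)}$ suffices to answer every split query with two generators.*

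Apply Theorem 3 to groups of $(m/n)^{2\varepsilon^2}$ points. Together with Theorem 1, this shows that both query times are $n/m^{\Theta(\varepsilon^2)}$ for $m=n^s$, where $\varepsilon\le 1/50$ and $2\le s\le1/(2\varepsilon^2)$ are fixed. We also extend the lower bound to intersections of halfspaces.

As usual in this model, the upper bounds do not charge for finding the generators. The lower bounds do not cover subtraction, or methods special to unit weights. For one-sided queries we locate the constant in the tradeoff only between $e$ and $4e$.

Lower bounds in the arithmetic model have a long history. We follow Chazelle [7] and Brönnimann, Chazelle and Pach [6] in showing that a large generator can serve few queries. Arya, Malamatos and Mount [3] and Arya, Mount and Xia [4] exploited disjointness, for approximate balls and exact halfspaces respectively. These results concern fixed dimension, where our problem has constant complexity once $\varepsilon$ is fixed.

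In high dimension, the closest lower bounds are for near neighbor searching. Andoni, Indyk and Pătraşcu [1] prove an $n^{\Omega(\varepsilon^{-2})}$ storage bound in the cell-probe model, but for a constant number of probes. The tradeoff lower bound of [2] is for data-independent hashing schemes. Rubinstein's bound [18] is conditional and does not give a tight dependence on $\varepsilon$. On the algorithmic side, Kalavas and Psarros [15] answer weighted ball queries on a real RAM with near-linear storage. Their query time is $n^{1-\Theta(\varepsilon^4/\log(1/\varepsilon))}$, plus a term that depends on the number of points in the fuzzy region.

## 2 The Lower Bounds

We show that a generator usable by a fair share of the queries has at most about $m^{e\varepsilon^2}$ points. We may assume that $m\le n^{1/\varepsilon^2}$, since otherwise Theorem 1 is trivial. Put $d=\lceil2\ln m\rceil$, so that $\ln n\le d/2$ and $e^{o(d)}=n^{o(1)}$. Let $B$ be the unit ball of $\mathbb R^d$ and $\mu$ the uniform distribution on it. In this section the implied constants are absolute, and $n$ is large in terms of $\varepsilon$.

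### 2.1 A Single Generator

**Lemma 4** *There is a set $P$ of $n$ nonzero points in $B$ such that, for every $J\ge1$, every intersection $K$ of $J$ halfspaces contains at most $2n\mu(K)+O(Jd^2)$ points of $P$.*

*Proof.* Draw the points independently from $\mu$. Suppose that a class of sets cuts out at most $\Pi$ subsets of any $2n$ points. By the relative Vapnik–Chervonenkis inequality [5, Theorem 5.1], with probability at least $1-\zeta$ all its members satisfy $|P\cap K|\le2n\mu(K)+4\ln(4\Pi/\zeta)$. Take $\Pi=(2n+1)^{(d+1)J}$ and $\zeta=2^{-J-1}$, and sum over $J$. ∎

Fix this set $P$. The constant $e$ will come from a sharp inequality for the Laplace transform. It is due to Nakamura and Tsuji [16] for even functions, and to Cordero-Erausquin, Fradelizi and Langharst [9, Theorem 1.1] for centered ones. We need only indicator functions.

Let $q$ be uniform in a convex body $A$ with barycenter $b$, and put $\Lambda(y)=\ln\mathbf E\,e^{y\cdot(b-q)}$. The inequality, with exponents $\kappa/(1+\kappa)$ and $-\kappa$, states that for every $\kappa>0$,
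$$\operatorname{vol}(A)\int_{\mathbb R^d}e^{-\kappa\Lambda(y)}\,dy\le\Big(\frac{4\pi^2}{\kappa}\big(1+1/\kappa\big)^{1+\kappa}\Big)^{d/2}.\tag{1}$$

**Lemma 5** *Let $\varepsilon\le t\le1/20$, and let $A\subseteq B$ be a convex body with $w=(n/\mu(A))^{2/d}\le10$. Put*
$$1/D=(1+320t^2)\,dw,\qquad p=d^{-3}e^{-t^2/(2D)}.$$
*Then $\mathrm{Prob}_{q\in A}[(b-q)\cdot x>t]>p$ for all $x\in B$ outside a set of measure $O(d^2/n)$.*

*Proof.* Note that $d\le1/D\le20d$. Let $\ell=\lceil3t/D\rceil\le4t/D$. For each integer $1\le\theta\le\ell$, let
$$E_\theta=\{x\in B:\Lambda(\theta x)\le D\theta^2/2\}.$$
Apply (1) with $\kappa=d/(D\theta^2)$, which satisfies $1/\kappa\le320t^2$. The integrand is at least $e^{-d/2}$ on $\theta E_\theta$, and $(1+1/\kappa)^\kappa\le e$. Therefore
$$\operatorname{vol}(A)\operatorname{vol}(E_\theta)\le(2\pi e/d)^d\big(Dd(1+1/\kappa)\big)^{d/2}\le(2\pi e/d)^d\,w^{-d/2}.$$
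Since $(2\pi e/d)^d=O(d)\operatorname{vol}(B)^2$, we get $\mu(E_\theta)=O(d/n)$. The union of the sets $E_\theta$ has measure $O(d^2/n)$.

Let $x$ lie outside this union, so that $x\ne0$. Put $Z=(b-q)\cdot x\le2$ and $F(z)=\mathrm{Prob}[Z>z]$. By Prékopa's theorem, the continuous function $F$ is log-concave. Suppose that $F(t)\le p$. A supporting line of $\ln F$ at the point where $F=p$ gives $\theta_0\ge0$ with $F(z)\le p\,e^{-\theta_0(z-t)}$ for all $z$. For $\theta>0$ we have
$$\mathbf E\,e^{\theta Z}\le1+\int_0^2\theta e^{\theta z}F(z)\,dz.$$

If $\theta_0<\ell$, take $\theta=\lfloor\theta_0\rfloor+1$. On $[0,2]$,
$$e^{\theta z}F(z)\le p\,e^{2+\theta t}\le e^2d^{-3}e^{D\theta^2/2}.$$
Hence $\mathbf E\,e^{\theta Z}\le1+O(d^{-2})e^{D\theta^2/2}$. This is at most $e^{D\theta^2/2}$, because $1-e^{-D/2}=\Omega(1/d)$.

If $\theta_0\ge\ell$, take $\theta=\ell$. Then $e^{\ell z}F(z)\le e^{\ell t}$, so $\mathbf E\,e^{\ell Z}\le1+2\ell e^{\ell t}$. This is at most $e^{D\ell^2/2}$, because $D\ell^2/2\ge3\ell t/2$ and $\ell t\ge\varepsilon^2d$.

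In both cases $x\in E_\theta$, a contradiction. ∎

**Lemma 6** *In the setting of Lemma 5, at most $d^{O(1)}e^{t^2/(2D)}$ points $x\in P$ satisfy $(b-q)\cdot x\le t$ for all $q\in A$.*

*Proof.* Draw $J=\lceil p^{-1}\ln n\rceil$ independent uniform points $q_j\in A$. Let $K$ be the intersection of the halfspaces $(b-q_j)\cdot x\le t$. It contains all the points in question. By Lemma 5,
$$\mathbf E\,\mu(K)\le O(d^2/n)+(1-p)^J=O(d^2/n).$$
Apply Lemma 4 to an outcome with $\mu(K)=O(d^2/n)$. ∎

Put $\eta=d^{-1/4}$. For a nonempty set $G\subseteq P$ with centroid $c_G$, define the convex set
$$A_G=\{q\in B:\ q\cdot c_G\le\eta,\ \text{ and }\ q\cdot x\ge-t\text{ for all }x\in G\}.$$

**Lemma 7** *Let $\varepsilon\le t\le1/24$. If $|G|\,\mu(A_G)\ge n/(20m)$, then $|G|\le n^{o(1)}m^{(e+O(t^2))t^2}$.*

*Proof.* For $A=A_G$ we have
$$w\le(20m|G|)^{2/d}\le e\,(20|G|)^{2/d}\le e^2+o(1).\tag{2}$$
The barycenter $b$ lies in $A_G$. So the numbers $b\cdot x+t$, for $x\in G$, are nonnegative with average at most $t+\eta$. By Markov's inequality, at least $\eta|G|$ points of $G$ have $b\cdot x\le2\eta$. These points satisfy $(b-q)\cdot x\le t+2\eta$ for all $q\in A_G$. Lemma 6, with $t+2\eta$ in place of $t$, gives
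$$\ln|G|\le(1+O(t^2))\,t^2dw/2+o(d).$$
In particular $\ln|G|=O(t^2d)$, so (2) improves to $w\le e+O(t^2)$. Substituting this back proves the lemma. ∎

### 2.2 The Whole Query

*Proof of Theorem 1.* Draw $q$ from $\mu$.

For the split bound, query the hyperplane $q\cdot x=0$ and put $t=\varepsilon$. The answer covers all $n$ points. For the halfspace bound, query $q\cdot x\ge-\varepsilon|q|$ and put $t=2\varepsilon$. The answer covers every point with $q\cdot x>0$, hence at least $n/2$ points in expectation.

In both cases, for each generator $G$ in the answer, one of the vectors $\pm q$ has inner product at least $-t$ with all points of $G$. We divide these generators into three classes.

(i) Those with $|q\cdot c_G|>\eta$. They are disjoint, so their total size is at most $\eta^{-1}\sum_{x\in P}|q\cdot x|$. Its expectation is at most $n/(\eta\sqrt d)=o(n)$.

(ii) The others with $|G|\,\mu(A_G)<n/(20m)$. A generator falls in this class only if $q$ or $-q$ lies in $A_G$. Their expected total size is thus at most $m\cdot2n/(20m)=n/10$.

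(iii) The rest, whose sizes are bounded by Lemma 7.

If the scheme is randomized, we discard the failed queries, which loses at most $n/4$ points in expectation. So class (iii) covers at least $n/8$ points in expectation. Therefore $T\cdot n^{o(1)}m^{(e+O(t^2))t^2}\ge n/8$. ∎

The high-storage solution of [8] extends to intersections of a constant number of halfspaces. The exponent must grow linearly with that number, even if generators may overlap, as they may when computing maxima.

**Corollary 8** *Fix $0<\varepsilon\le1/50$ and $k\ge1$. For $m\ge n$, put $M=n(m/n)^{1/k}$. With storage $m$, approximate queries by intersections of $2k$ halfspaces require time $n^{1-o(1)}/M^{(4e+C\varepsilon^2)\varepsilon^2}$, even if the generators in an answer may overlap. For small $\varepsilon$, time $n^{o(1)}$ thus requires storage $n^{\Omega(k/\varepsilon^2)}$.*

*Proof.* Choose $d$ and $P$ with $M$ in place of $m$. Draw $q_1,\dots,q_k$ independently from $\mu$, and query the intersection of the slabs $|q_i\cdot x|\le(\varepsilon+\eta)|q_i|$. By Chebyshev's inequality, the answer must cover $n-o(n)$ points in expectation.

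Put $t=2\varepsilon+\eta$. Every covered point has $|q_i\cdot x|\le t$ for all $i$. So if $G$ is used, then $q_i$ or $-q_i$ lies in $A_G$ for each $i$. This has probability at most $(2\mu(A_G))^k$.

The generators with $|G|(2\mu(A_G))^k<n/(10m)$ cover at most $n/10$ points in expectation. The others have $|G|\,\mu(A_G)\ge n/(20M)$, and Lemma 7 bounds their size. ∎

## 3 Inner Products of Regular Distributions

The hard instance above has inner products with Gaussian tails. To match it, we must rule out point sets whose inner products have small variance but heavier tails. We show that, after a mild reweighting of both points and queries, the variance controls the tails that matter.

The tool is the Gaussian observation process underlying stochastic localization. It was used in [11, 12] to simplify distributions at a small cost in entropy, and in [14] to study inner products of log-concave vectors. Our distributions are arbitrary.

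Fix $0<\delta\le1/2$ and $N>0$. In this section the implied constants depend only on $\delta$. We write $\|\cdot\|$ for the Frobenius norm, $\mathrm{KL}$ for relative entropy, and $I(\cdot\,;\cdot)$ for mutual information, all with natural logarithms.

### 3.1 Reweighting

Let $\nu$ be a finitely supported distribution with mean $c$ and covariance $S$. We call $\nu$ *regular* if every distribution $\nu'$ on its support, with mean $c'$ and covariance $S'$, satisfies
$$\delta N\,|c'-c|^2\le\mathrm{KL}(\nu'\|\nu),\tag{3}$$
$$N\operatorname{tr}\big(K(S'-S)\big)\le\mathrm{KL}(\nu'\|\nu)/\delta+\|K\|^2/\delta^2\qquad\text{for }0\preceq K\preceq(\delta/2)\,\mathrm{Id}.\tag{4}$$
Regularity is preserved by translation and by reflection in the origin.

**Lemma 9** *For every finitely supported distribution $\nu_0$ in a ball of radius 2, there is a regular distribution $\nu\le e^{32\delta N}\nu_0$.*

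*Proof.* Put $\Psi(S)=\delta N\operatorname{tr}S+\delta\ln\det(\mathrm{Id}+NS)$. Let $\nu$ minimize $\mathrm{KL}(\nu\|\nu_0)+\Psi(\operatorname{Cov}\nu)$. For a competitor $\nu'$, define
$$M=\mathrm{Id}+NS,\qquad X=M^{-1/2}(\mathrm{Id}+NS')M^{-1/2},\qquad\Delta=\operatorname{tr}(X-\mathrm{Id})-\ln\det X\ge0.$$
Let $\Gamma=\delta N(\mathrm{Id}+M^{-1})$ and $h(x)=(x-c)^T\Gamma(x-c)$. Then
$$\Psi(S')-\Psi(S)=\operatorname{tr}\big(\Gamma(S'-S)\big)-\delta\Delta=\mathbf E_{\nu'}h-\mathbf E_\nu h-(c'-c)^T\Gamma(c'-c)-\delta\Delta.$$
By minimality,
$$\big[\mathrm{KL}(\nu'\|\nu_0)+\mathbf E_{\nu'}h\big]-\big[\mathrm{KL}(\nu\|\nu_0)+\mathbf E_\nu h\big]\ge\delta N|c'-c|^2+\delta\Delta.\tag{5}$$
The right side is nonnegative, so $\nu$ minimizes the bracketed functional. By the Gibbs variational principle, $\nu$ is proportional to $e^{-h}\nu_0$, and the left side of (5) equals $\mathrm{KL}(\nu'\|\nu)$. This proves (3). The bound on $\nu$ follows from $0\le h\le32\delta N$.

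Apply (3) to $\nu'=(1+v\cdot(x-c))\nu$, and let $v\to0$ along an eigenvector of $S$. This gives $S\preceq\mathrm{Id}/(2\delta N)$, so $M\preceq\mathrm{Id}/\delta$. For $K$ as in (4), the matrix $K'=M^{1/2}KM^{1/2}$ therefore has eigenvalues in $[0,1/2]$, and $\|K'\|\le\|K\|/\delta$.

The inequality $a-1\ge\ln a$, applied to the eigenvalues of $(\mathrm{Id}-K')X$, gives
$$\operatorname{tr}\big(K'(X-\mathrm{Id})\big)\le\Delta-\ln\det(\mathrm{Id}-K')-\operatorname{tr}K'\le\Delta+\|K'\|^2.$$
The left side equals $N\operatorname{tr}(K(S'-S))$, so (4) follows from (5). ∎

### 3.2 Gaussian Tails

We first show that a weak observation of a regular vector moves its conditional mean almost linearly in the noise. Below, $g$ denotes an independent standard Gaussian vector.

**Lemma 10** *For every $\zeta>0$ there is $\sigma=\sigma(\delta,\zeta)>0$ with the following property. Let $z$ be a centered regular random vector with $|z|\le4$. Then there are $\tau\in[\sigma N,N]$ and a matrix $A=A(z)$ such that $0\preceq A\preceq\mathrm{Id}/\tau$, $\ \mathbf EA\preceq\operatorname{Cov}z$, and*
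$$\mathbf E\,\Big|\,\mathbf E\big[z\mid z+g/\sqrt\tau\,\big]-\sqrt\tau\,Ag\,\Big|^2\le\zeta\tau/N.$$

*Proof.* Let $Y_t=tz+W_t$, where $W_t$ is an independent Brownian motion. Let $\hat z_t$ and $\Sigma_t$ be the mean and covariance of $z$ given $Y_t$. Put $\phi(t)=\mathbf E|\hat z_t|^2$ and $\mathcal I(t)=I(z;Y_t)$.

We use the following standard facts [11, 13]. The value $Y_t$ is sufficient for $z$ given the path up to time $t$, so $\hat z_t$ is a martingale. Its Jacobian with respect to $Y_t$ is $\Sigma_t$. Moreover,
$$\phi'(t)=\mathbf E\|\Sigma_t\|^2,\qquad\mathcal I'(t)=\big(\mathbf E|z|^2-\phi(t)\big)/2.$$
Averaging (3) over conditional laws shows that, for any random variable $V$,
$$\mathbf E\,\big|\mathbf E[z\mid V]\big|^2\le I(z;V)/(\delta N).\tag{6}$$
Since $\mathcal I(t)\le8t$, the function $r(t)=N\phi(t)/t$ takes values in $[0,8/\delta]$.

For fixed $z$, expand $\hat z_t$ in Hermite polynomials of $W_t/\sqrt t$. Let $w_k$ be the mean squared norm of the part of degree $k$, averaged also over $z$. The part of degree one is $A_tW_t$, where $A_t=\mathbf E[\Sigma_t\mid z]$. We have
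$$\phi=\sum_kw_k,\qquad t\phi'=\sum_kkw_k,\qquad t\,\mathbf E\|\Sigma_t-A_t\|^2=\sum_{k\ge2}kw_k.$$

*The constant part.* Let $Y_t'$ be a second observation of $z$ with independent noise, and let $\hat z_t'$ be its conditional mean. Then
$$I(Y_t;Y_t')=2\mathcal I(t)-\mathcal I(2t)\le\tfrac12\int_0^{2t}\phi=O(t^2/N).$$
Draw $\tilde z$ afresh from the conditional law of $z$ given $Y_t$. It has the same law as $z$. Also $I(\tilde z;Y_t')\le I(Y_t;Y_t')$ and $\mathbf E[\tilde z\mid Y_t']=\mathbf E[\hat z_t\mid Y_t']$. By (6), this last vector has mean squared norm $O(t^2/N^2)$. Cauchy–Schwarz now gives
$$w_0=\mathbf E[\hat z_t\cdot\hat z_t']=\mathbf E\big[\mathbf E[\hat z_t\mid Y_t']\cdot\hat z_t'\big]=O\big((t/N)^{3/2}\big).$$

*The nonlinear part.* Put $\psi(t)=(N/t)\big(w_0+\sum_{k\ge2}kw_k\big)$. Then
$$\mathbf E|\hat z_t-A_tW_t|^2\le\psi(t)\,t/N,\qquad\mathbf E\|\Sigma_t-A_t\|^2\le\psi(t)/N.\tag{7}$$
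Since $\sum_{k\ge2}kw_k\le2(t\phi'-\phi+w_0)$, we have
$$0\le\psi(t)\le2t\,r'(t)+O\big(\sqrt{t/N}\big).\tag{8}$$
By the martingale property, (7) and Cauchy–Schwarz,
$$\phi(t)=\mathbf E[\hat z_{2t}\cdot\hat z_t]=t\,\mathbf E\operatorname{tr}(A_{2t}A_t)+O\Big(\sqrt{\psi(t)+\psi(2t)}\;t/N\Big).$$
Also $N\,\mathbf E\|A_t\|^2=Nw_1/t\le r(t)$, and likewise at time $2t$. Hence
$$N\,\mathbf E\|A_{2t}-A_t\|^2\le r(2t)-r(t)+O\Big(\sqrt{\psi(t)+\psi(2t)}\Big).\tag{9}$$

*The choice of time.* Let $\ln t$ be uniform between $\ln(\sigma N)$ and $\ln(\sqrt\sigma N)$. As $r$ is bounded, the averages of $t\,r'(t)$, $\ 2t\,r'(2t)$ and $r(2t)-r(t)$ telescope to $O(1/\ln(1/\sigma))$. By (8), (9) and Jensen's inequality, some $t=\tau$ in this range satisfies
$$\psi(\tau)+\psi(2\tau)+N\,\mathbf E\|A_{2\tau}-A_\tau\|^2=O(\omega),\qquad\omega=\big(\ln(1/\sigma)\big)^{-1/2}.$$
With (7), this gives $\mathbf E\|\Sigma_{2\tau}-\Sigma_\tau\|^2=O(\omega/N)$.

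*Truncation.* Let $M=\mathbf E[\Sigma_{2\tau}\mid Y_\tau]$. Given $Y_\tau$, the estimator $(Y_{2\tau}-Y_\tau)/\tau$ of $z$ has error covariance $\mathrm{Id}/\tau$. The estimator $\hat z_{2\tau}$ does no worse, so $0\preceq M\preceq\mathrm{Id}/\tau$.

By Jensen's inequality, $\mathbf E\|M-\Sigma_\tau\|^2=O(\omega/N)$. By (7), $\mathbf E\|M-A_\tau\|^2=O(\omega/N)$ as well. Obtain $A$ from $A_\tau$ by capping its eigenvalues at $1/\tau$. This is the nearest matrix to $A_\tau$ between $0$ and $\mathrm{Id}/\tau$, so $\mathbf E\|A-A_\tau\|^2=O(\omega/N)$.

It follows from (7) that $\mathbf E|\hat z_\tau-AW_\tau|^2=O(\omega\tau/N)$. Finally, $\mathbf EA\preceq\mathbf E\,\Sigma_\tau\preceq\operatorname{Cov}z$. Take $g=W_\tau/\sqrt\tau$ and $\sigma$ small enough. ∎

**Lemma 11** *There is $\beta=\beta(\delta)>0$ with the following property. Let $x$ and $z$ be independent, centered, regular random vectors of norm at most 4, and let $S=\operatorname{Cov}x$. Then, for $|\theta|\le\beta N$,*
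$$\mathbf E_z\ln\mathbf E_x\,e^{\theta z\cdot x}\le\frac{\theta^2}2\Big(\mathbf E\,z^TSz+\frac\delta N\Big).$$

*Proof.* By reflection we may assume that $\theta>0$. Take $\sigma,\tau,A$ from Lemma 10, for a value of $\zeta$ to be chosen, and assume that $\beta\le\delta\sigma/2$. For $0\le\lambda\le\theta$ and $0\le a\le\theta^2/\tau$, let
$$F(\lambda,a)=\mathbf E_{z,g}\ln\mathbf E_x\exp\big((\lambda z+\sqrt a\,g)\cdot x-a|x|^2/2\big).$$
We must bound $F(\theta,0)$, and we know that $F(0,0)=0$.

Let $\nu$ be the law of $x$. Let $\nu'$ be $\nu$ reweighted by the exponential above, with mean $c'$ and covariance $S'$. The Jacobian of $c'$ with respect to $g$ is $\sqrt a\,S'$. Using Gaussian integration by parts, we find
$$\partial_\lambda F=\mathbf E[z\cdot c'],\qquad\partial_aF=-\tfrac12\mathbf E|c'|^2.$$

Let $k=\mathbf E\,\mathrm{KL}(\nu'\|\nu)$. Jensen's inequality gives $F\ge-8a$. Hence, by (3),
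$$k\le\lambda\,\mathbf E[z\cdot c']+a\,\mathbf E\operatorname{tr}S'+8a\le4\theta\sqrt{k/(\delta N)}+24\theta^2/\tau.$$
Since $\tau\le N$, it follows that
$$k=O(\theta^2/\tau),\qquad\mathbf E|c'|^2=O\big(\theta^2/(\tau N)\big).\tag{10}$$

Next apply (4) with $K=\beta NA$. We have $k=O(\beta^2N/\sigma)$ and $\mathbf E\|A\|^2\le\mathbf E\operatorname{tr}A/\tau\le16/(\sigma N)$. Therefore
$$\mathbf E\operatorname{tr}(AS')\le\mathbf E\operatorname{tr}(AS)+O\Big(\frac\beta{\sigma N}\Big)\le\mathbf E\,z^TSz+O\Big(\frac\beta{\sigma N}\Big).\tag{11}$$

On the parabola $a=\lambda^2/\tau$, the vector $c'$ is a function of $z+g/\sqrt\tau$. There we may replace $z$ by its conditional mean in $\mathbf E[z\cdot c']$. Lemma 10, (10) and integration by parts then give
$$\partial_\lambda F\le\sqrt\tau\,\mathbf E[Ag\cdot c']+O(\sqrt\zeta\,\theta/N)=\lambda\,\mathbf E\operatorname{tr}(AS')+O(\sqrt\zeta\,\theta/N).$$

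Integrate along the parabola from $(0,0)$ to $(\theta,\theta^2/\tau)$, using (11) and $\partial_aF\le0$. Then decrease $a$ to zero. By (10), this last step increases $F$ by $O(\theta^4/(\tau^2N))=O(\beta^2/\sigma^2)\,\theta^2/N$. Altogether,
$$F(\theta,0)\le\frac{\theta^2}2\,\mathbf E\,z^TSz+O\big(\sqrt\zeta+\beta/\sigma\big)\frac{\theta^2}N.$$
Choose first $\zeta$ and then $\beta$ small enough. ∎

## 4 The Upper Bounds

We give two constructions. Both begin by making the set of query directions finite, using the perceptron argument for covering numbers (see [19]).

Fix a small $\delta>0$ and put $\alpha=\delta\varepsilon/2$. Given a unit vector $q$, start with $u=0$. While some $x\in P$ has $|(q-u)\cdot x|>\alpha$, add $\pm\alpha x$ to $u$, choosing the sign of that inner product. Each step lowers $|q-u|^2$ by at least $\alpha^2$, so there are at most $(2n+1)^{1/\alpha^2}$ outcomes. Keep one unit vector for each outcome.

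This gives a set $Q$ with $\ln|Q|=O(\log n)$ for fixed $\delta$ and $\varepsilon$. Every unit vector can be replaced by a member of $Q$ while changing its inner products with $P$ by at most $\delta\varepsilon$.

### 4.1 A High-Storage Solution

*Proof of Theorem 3.* Put $\varepsilon'=(1-2\delta)\varepsilon$ and $\lambda=\ln(8n)/\varepsilon'^2$. Say that $u$ *serves* $q$ if $|(q-u)\cdot x|\le\varepsilon'$ for all $x\in P$. We show that a single vector serves a fraction $e^{-\lambda/2}/4$ of any nonempty $Q'\subseteq Q$.

Let $c$ maximize $Z(c)=\sum_{q\in Q'}e^{-\lambda|q-c|^2/2}$. Then $Z(c)\ge Z(0)=|Q'|e^{-\lambda/2}$. Draw $q$ with probability proportional to its term in this sum. The inequality $Z(c+y/\lambda)\le Z(c)$ says that
$$\mathbf E\,e^{y\cdot(q-c)}\le e^{|y|^2/(2\lambda)}\qquad\text{for all }y.$$
Let $u=(q+c)/2+\xi$, where $\xi$ is an independent centered Gaussian with covariance $\mathrm{Id}/(4\lambda)$. Then $\mathbf E\,e^{y\cdot(q-u)}\le e^{|y|^2/(4\lambda)}$. So $u$ fails to serve $q$ with probability at most $2ne^{-\lambda\varepsilon'^2}=1/4$. Thus, with probability at least $1/4$, the vector $u$ serves $q$ and also $(q-c)\cdot\xi\le0$.

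At the point $u$, the density of $c+\xi$ divided by the conditional density of $u$ given $q$ is
$$\exp\big(-\lambda|q-c|^2/2-2\lambda(q-c)\cdot\xi\big).$$
On the event just described, this is at least $e^{-\lambda|q-c|^2/2}$. Summing over $q$, we find that $c+\xi$ serves at least $Z(c)/4$ members of $Q'$ in expectation, as claimed.

Choosing vectors greedily, we serve all of $Q$ with $O(e^{\lambda/2}\log n)$ of them. For each such $u$, and each multiple $b$ of $\delta\varepsilon$ in $[-2,2]$, store $\{x\in P:u\cdot x\ge b\}$ and its complement. Store $P$ as well, for hyperplanes that miss the ball. The total error in an inner product and its threshold is at most $\varepsilon'+2\delta\varepsilon=\varepsilon$. The storage is $O(n^{1/(2\varepsilon'^2)}\log n)$, and $\delta$ is arbitrary. ∎

### 4.2 A Low-Storage Solution

With storage $n^s$, we can afford about $\ln n$ nats of information about a point and $(s-1)\ln n$ nats about a query. We distribute them over the principal axes by the water-filling rule of rate–distortion theory.

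Fix $s>1$ and $0<\delta<\min\{1,s-1\}/40$. Put
$$N=\ln n,\qquad s'=s-70\delta,\qquad D=\frac1{2es'N},$$
$$D'=(1+\delta)\Big((1+\delta)^2D+\frac\delta N\Big),\qquad p=\exp\Big(-\frac{(1-\delta)^2\varepsilon^2}{2D'}\Big).$$
Then $p=n^{-(1-O(\delta))es\varepsilon^2}$, where the implied constant depends only on $s$. Let $\theta=(1-\delta)\varepsilon/D'$. We take $\varepsilon$ so small, in terms of $s$ and $\delta$, that $\theta\le\beta N$ and $p\ge n^{-\delta/2}$. We then take $n$ large.

We need an estimate for covering ellipsoids, of the kind studied in [10].

**Lemma 12** *Let $\lambda_i'\ge0$ have sum at most 1. There is a set $U_0$ with*
$$\ln|U_0|\le\frac12\sum_{\lambda_i'>D}\ln(\lambda_i'/D)+o(N)$$
*such that every unit vector $q$ has some $u\in U_0$ with $|q-u|\le2$ and $\sum_i\lambda_i'(q_i-u_i)^2\le(1+\delta)^2D$.*

*Proof.* Set $u_i=0$ when $\lambda_i'\le D$. Classify the other coordinates by $j=\lfloor\log_{1+\delta}(\lambda_i'/D)\rfloor$. There are $J=O(\log N)$ classes, of sizes $k_j\le1/D=O(N)$. Round the squared norm of $q$ on class $j$ up to a multiple $r_j^2$ of $\delta/J$.

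By Rogers' theorem [17], a ball of radius $R\ge1$ in $\mathbb R^k$ can be covered by $O(k^{5/2})R^k$ unit balls. On each nonempty class, use such a covering of the ball of radius $r_j$ by balls of radius $r_j(1+\delta)^{-j/2}$.

Class $j$ then contributes at most $r_j^2$ to $|q-u|^2$, and at most $(1+\delta)Dr_j^2$ to the weighted sum. Both error bounds follow. Over all choices of the $r_j$, the number of centers is at most $e^{O(\log^2N)}\prod_j(1+\delta)^{jk_j/2}$. ∎

**Lemma 13** *For every nonempty $P'\subseteq P$ there are a random point $x\in P'$, a random variable $V$, and a set $U$ of at most $n^{s-1}/2$ vectors, such that:*

*(i) $x$ takes each value with probability at most $n^{32\delta}/|P'|$;*

*(ii) $I(x;V)\le(1-37\delta)N$;*

*(iii) for each $q\in Q$ there are $u_q\in U$ and a function $f_q$ with*
$$\mathrm{Prob}\big[\,|(q-u_q)\cdot x-f_q(V)|>(1-\delta)\varepsilon\,\big]\le2p.$$

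*Proof.* Apply Lemma 9 to the uniform distribution on $P'$, and let $x$ have the resulting law. This gives (i). Let $\bar x$ be its mean. Choose coordinates in which its covariance $S$ is diagonal, with entries $\lambda_i$. Since $\sum\lambda_i\le1$ and $\ln y\le y/e$,
$$\frac12\sum_{\lambda_i>D}\ln(\lambda_i/D)\le\frac1{2eD}=s'N.\tag{12}$$

Put $\kappa=(1-37\delta)/s'\in(0,1)$. If $\lambda_i>D$, let $\rho_i=(D/\lambda_i)^\kappa$ and $V_i=x_i+\xi_i$. Here the $\xi_i$ are independent centered Gaussians with variances $\lambda_i\rho_i/(1-\rho_i)$. On the other coordinates let $\rho_i=1$ and $V_i=\xi_i=0$. The capacity bound for Gaussian channels and (12) give
$$I(x;V)\le\frac12\sum_i\ln(1/\rho_i)\le\kappa s'N,$$
which is (ii).

Apply Lemma 12 with $\lambda_i'=\rho_i\lambda_i$. By (12),
$$\ln|U_0|\le(1-\kappa)s'N+o(N)=(s-1-33\delta+o(1))N.$$
For $q\in Q$, let $u^0_q\in U_0$ be its approximation. Write $q-u^0_q=z_q+a_q$, where $z_q$ is obtained by multiplying coordinate $i$ by $\rho_i$. Then $|z_q|\le2$, and
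$$z_q^TSz_q+\operatorname{Var}(a_q\cdot\xi)=\sum_i\rho_i\lambda_i(q-u^0_q)_i^2\le(1+\delta)^2D.\tag{13}$$

It remains to turn this variance bound into a tail bound. Let $Q'\subseteq Q$ be the set of queries not yet handled. Apply Lemma 9 to the law of $z_q$ for $q$ uniform in $Q'$, and reweight the queries accordingly. Let $c$ be the new mean of $z_q$. Define
$$X_q=(z_q-c)\cdot(x-\bar x)-a_q\cdot\xi,\qquad\Lambda_q=\ln\mathbf E\,e^{\theta X_q}+\ln\mathbf E\,e^{-\theta X_q}\ge0.$$
Subtracting $c$ from $z_q$ does not increase the average of $z_q^TSz_q$. So Lemma 11 and (13) show that the reweighted average of $\Lambda_q$ is at most $\theta^2D'/(1+\delta)$.

By Markov's inequality, the queries with $\Lambda_q\le\theta^2D'$ have weight at least $\delta/2$. They therefore make up a fraction at least $(\delta/2)n^{-32\delta}$ of $Q'$.

For each such $q$, choose $b_q$ so that both expectations $\mathbf E\,e^{\pm\theta(X_q-b_q)}$ equal $e^{\Lambda_q/2}$. Then
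$$\mathrm{Prob}\big[\,|X_q-b_q|>(1-\delta)\varepsilon\,\big]\le2e^{\theta^2D'/2-\theta(1-\delta)\varepsilon}=2p.$$
With $u_q=u^0_q+c$ we have
$$(q-u_q)\cdot x=a_q\cdot V+(z_q-c)\cdot\bar x+X_q.$$
So (iii) holds for these queries, with $f_q(V)=a_q\cdot V+(z_q-c)\cdot\bar x+b_q$.

Remove them from $Q'$ and repeat. After $O(n^{32\delta}\log n)$ rounds no query is left. Each round contributes one translate of $U_0$, so $|U|\le n^{s-1-\delta+o(1)}$. ∎

*Proof of Theorem 2.* We remove blocks of points from $P$, one at a time. While the remaining set $P'$ has at least $n^{1-\delta}$ points, apply Lemma 13 to it. Let $L=\lceil n^\delta\rceil$. Draw independent copies $V_1,\dots,V_L$ of $V$. For each $j$, draw $L$ independent samples from the law of $x$ given $V=V_j$, and call them cluster $j$.

We first check that many samples are distinct. By (i) and (ii), the conditional entropy satisfies $H(x\mid V)\ge4\delta N$. Call $x$ *light* if its conditional probability given $V$ is at most $n^{-2\delta}$. Given $V$, at most $n^{2\delta}$ points are not light. Hence
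$$H(x\mid V)\le\ln2+2\delta N+N\cdot\mathrm{Prob}[x\text{ is light}],$$
and a sample is light with probability at least $2\delta-o(1)$.

The probability that a sample is light and equal to another sample is at most $Ln^{-2\delta}+L^2n^{33\delta-1}=o(1)$. So the expected number of distinct points is at least $\delta L^2$. With probability at least $\delta/2$, there are at least $\delta L^2/2$ of them.

Call a sample $x$ in cluster $j$ *bad for $q$* if $(x,V_j)$ lies in the event in (iii). The number of such samples is a sum of $L$ independent variables with values in $[0,L]$, and has mean at most $2pL^2$. By the Chernoff bound, it exceeds $4pL^2$ with probability at most $e^{-2pL/3}$. Since $pL\ge n^{\delta/2}$, this probability is $o(1/|Q|)$.

We can therefore fix an outcome with at least $\delta L^2/2$ distinct points, and at most $4pL^2$ bad samples for every $q\in Q$. Keep one occurrence of each point. These points, divided into their clusters, form the next block.

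For each cluster and each $u\in U$, sort the cluster by $u\cdot x$ and build a balanced binary tree on the sorted list. Every node is a generator. The fewer than $n^{1-\delta}$ points left at the end are stored as singletons. Since $2|U|\le n^{s-1}$, the total storage is at most $n^s$.

Consider a query hyperplane $q_0\cdot x=b$ with $|q_0|=1$, and replace $q_0$ by its representative $q\in Q$. In each block, use the trees for $u_q$. If a point $x$ of cluster $j$ is not bad, then $u_q\cdot x+f_q(V_j)$ is within $\varepsilon$ of $q_0\cdot x$. Assign $x$ to a side by comparing this estimate with $b$. Assign each bad point to its true side.

The estimate is monotone along each sorted list. So the lists of a block fall into $O(L+pL^2)=O(pL^2)$ runs of points assigned to the same side. Each run is a disjoint union of $O(\log n)$ generators. There are at most $2n/(\delta L^2)$ blocks, so the query time is
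$$O(np\log n)+n^{1-\delta}=n^{1-(1-O(\delta))es\varepsilon^2+o(1)}.$$
Choosing $\delta$ small in terms of $s$ and $\gamma$ completes the proof. ∎

## References

[1] Andoni, A., Indyk, P., Pătraşcu, M. *On the optimality of the dimensionality reduction method*, Proc. IEEE FOCS (2006), 449–458.

[2] Andoni, A., Laarhoven, T., Razenshteyn, I., Waingarten, E. *Optimal hashing-based time-space trade-offs for approximate near neighbors*, Proc. ACM-SIAM SODA (2017), 47–66.

[3] Arya, S., Malamatos, T., Mount, D.M. *On the importance of idempotence*, Proc. ACM STOC (2006), 564–573.

[4] Arya, S., Mount, D.M., Xia, J. *Tight lower bounds for halfspace range searching*, Discrete Comput. Geom. 47 (2012), 711–730.

[5] Boucheron, S., Bousquet, O., Lugosi, G. *Theory of classification: a survey of some recent advances*, ESAIM Probab. Stat. 9 (2005), 323–375.

[6] Brönnimann, H., Chazelle, B., Pach, J. *How hard is halfspace range searching*, Discrete Comput. Geom. 10 (1993), 143–155.

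[7] Chazelle, B. *Lower bounds on the complexity of polytope range searching*, J. Amer. Math. Soc. 2 (1989), 637–666.

[8] Chazelle, B., Liu, D., Magen, A. *Approximate range searching in higher dimension*, Comput. Geom. 39 (2008), 24–29.

[9] Cordero-Erausquin, D., Fradelizi, M., Langharst, D. *On a Santaló point for Nakamura-Tsuji's Laplace transform inequality*, arXiv:2409.05541.

[10] Dumer, I., Pinsker, M.S., Prelov, V.V. *On coverings of ellipsoids in Euclidean spaces*, IEEE Trans. Inform. Theory 50 (2004), 2348–2356.

[11] El Alaoui, A., Montanari, A. *An information-theoretic view of stochastic localization*, IEEE Trans. Inform. Theory 68 (2022), 7423–7426.

[12] Eldan, R. *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Related Fields 176 (2020), 737–755.

[13] Guo, D., Shamai, S., Verdú, S. *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory 51 (2005), 1261–1282.

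[14] Jiang, H., Lee, Y.T., Vempala, S.S. *A generalized central limit conjecture for convex bodies*, arXiv:1909.13127.

[15] Kalavas, A., Psarros, I. *Space-efficient approximate spherical range counting in high dimensions*, arXiv:2603.12106.

[16] Nakamura, S., Tsuji, H. *The functional volume product under heat flow*, arXiv:2401.00427.

[17] Rogers, C.A. *Covering a sphere with spheres*, Mathematika 10 (1963), 157–164.

[18] Rubinstein, A. *Hardness of approximate nearest neighbor search*, Proc. ACM STOC (2018), 1260–1268.

[19] Zhang, T. *Covering number bounds of certain regularized linear function classes*, J. Mach. Learn. Res. 2 (2002), 527–550.
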